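\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\xx}{\langle x\rangle}
\newcommand{\vv}{\mathbf v}
\newcommand{\zz}{\mathbf z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title[Isospectrality and Darboux transformations]{Isospectrality and Darboux transformations for birth--death processes with rational rates of linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
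A Darboux transformation changes the spectrum of a birth--death process in at most one point. We prove a converse for processes on $\mathbb N_0$ whose rates are eventually rational functions of the state, grow at most linearly, and have a nonzero drift constant $h=\lim|\lambda_n-\mu_n|/n$. Darboux transformations are allowed real spectral shifts and pairs of complex conjugate shifts. Call a process of this class \emph{classical} if finitely many of them link its spectral measure to a Poisson or negative binomial distribution on an arithmetic progression. We show that if two processes of the class have the same $h$ and infinitely many common eigenvalues, then either they are linked by finitely many Darboux transformations or both are classical. We also show that a process of the class is classical if and only if its eigenvalues $x_k$ are eventually equally spaced, and that this happens as soon as infinitely many of the points $(k,x_k)$ lie on an algebraic curve. The proofs use the Hill determinant of the recurrence relation continued to complex states. Neither result extends to quadratic rates.

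\smallskip
\noindent\textbf{Keywords:} birth--death processes, Darboux transformations, inverse spectral problems, Jacobi matrices, Hill determinants.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 60J27, 47B36, 42C05, 39A45.
\end{abstract}

\maketitle

\section{Introduction}

By the work of Karlin and McGregor \cite{KM}, the transition probabilities of a birth--death process are governed by a spectral measure $\psi$ on $[0,\infty)$. When $\psi$ is discrete, its atoms $x_0<x_1<\cdots$ are the eigenvalues, or relaxation rates, of the process. They are known in closed form in few cases. The basic ones are the $M/M/\infty$ queue and the linear process, where $\psi$ is a Poisson or a negative binomial distribution.

\smallskip

Our starting point is the paper \cite{AD} of Arcia-Manoleskos and Dom\'inguez de la Iglesia, which carries the stochastic factorizations of \cite{GdI} over to continuous time. The generator is factored into bidiagonal matrices, and the factors are exchanged to give a new birth--death process. This \emph{Darboux transformation} multiplies or divides $\psi$ by $x$, so it preserves all nonzero eigenvalues. Linear and quadratic rates are treated in \cite{AD2}. It is natural to ask how complete the method is. Are two processes with the same eigenvalues related by Darboux transformations? Does every process with explicit eigenvalues come in this way from the basic ones?

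\smallskip

Without a restriction on the rates the answer is no, because the masses of $\psi$ can be changed at will. As in Borg's theorem \cite{Bo}, one spectrum is only half of the spectral data; see \cite{MT} for the infinite-dimensional isospectral class of the harmonic oscillator. We consider rates that are \emph{rational functions of the state}, as they are in many queueing and population models. Such rates can have any number of parameters.

\smallskip

Several known theorems single out the Darboux transforms of classical operators. Their hypotheses concern eigenfunctions: bispectrality in \cite{DG} and in the solution of the Bochner--Krall problem \cite{CS}, trivial monodromy in \cite{Ob}, and polynomial eigenfunctions in \cite{GGM}. Nontrivial Darboux transforms of the Charlier and Meixner families with rational recurrence coefficients are constructed in \cite{DdI}. The closest result in spirit to ours belongs to classical mechanics: Chalykh and Veselov \cite{CV} determined the rational potentials whose period does not depend on the energy. Here we assume nothing about eigenfunctions, and in the isospectrality theorem neither process has to be explicitly solvable.

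\smallskip

Suppose that the rates are eventually rational, grow at most linearly, and satisfy $h=\lim|\lambda_n-\mu_n|/n>0$. Our main results are the following.

\begin{itemize}[leftmargin=0.25in]
\item If infinitely many of the points $(k,x_k)$ lie on an algebraic curve, then the eigenvalues are eventually equally spaced, and $\psi$ is Darboux equivalent to a Poisson or negative binomial distribution on an arithmetic progression (Theorem~\ref{thmA}). We call these processes \emph{classical}.
\smallskip
\item Two processes with the same $h$ and infinitely many common eigenvalues are Darboux equivalent, unless both are classical (Theorem~\ref{thmB}). So within this class, and outside the classical case, the eigenvalues determine all but finitely many masses of $\psi$ up to a rational factor.
\end{itemize}

Darboux equivalence is defined in Section~\ref{sec2}. It uses the transformations of \cite{AD} with a spectral shift, and a pair of complex conjugate shifts is allowed.

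\smallskip

Since the rates are rational, the recurrence relation makes sense on every lattice $\nu+\mathbb Z$, $\nu\in\mathbb C$. The eigenvalues of these bilateral problems form an analytic curve, the zero set of a Hill determinant. This device goes back to Birkhoff's theory of difference equations \cite{Bi}, and is used for the quantum Toda chain in \cite{Gu,PG}. We prove two facts about the curve. First, the asymptotic expansion of the $x_k$ determines it exactly. Second, if it has more than one sheet, it determines the norming constants up to elementary factors. A Liouville argument of Borg--Marchenko type, as in \cite{ET}, then gives the Darboux transformations.

\smallskip

Section~\ref{sec2} fixes the setting and some tools from function theory. The curve is constructed in Section~\ref{sec3}. Sections~\ref{sec4} and~\ref{sec5} contain the two theorems. Section~\ref{sec6} illustrates them with the $M/M/\infty$ queue and shows that the growth restriction is needed. Section~\ref{sec7} lists some open questions.

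\section{Preliminaries}\label{sec2}

Let $\mathcal A$ be the generator of a birth--death process on $\mathbb N_0$ with rates $\lambda_n,\mu_{n+1}>0$, $n\ge0$, and absorption rate $\mu_0\ge0$. Our standing condition is
\begin{equation}\label{stand}
\begin{gathered}
\lambda_n\text{ and }\mu_n\text{ are given by rational functions of $n$ for all large }n,\\
\lambda=\lim\lambda_n/n\ \text{ and }\ \mu=\lim\mu_n/n\ \text{ are finite},\qquad h=|\lambda-\mu|>0 .
\end{gathered}
\end{equation}
Put $b_n=\lambda_n+\mu_n$ and $u_n=\lambda_{n-1}\mu_n$. Then $\psi$ is the spectral measure, at the first basis vector $e_0$, of the Jacobi matrix with diagonal entries $b_n$ and off-diagonal entries $\sqrt{u_n}$. Its $n$th moment is at most $(Cn)^n$. Hence $\psi$ and its positive polynomial modifications are determined by their moments. Here and below $C$ and $c$ denote positive constants that may change from line to line, and $\xx=2+|x|$.

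\smallskip

The \emph{LU Darboux transformation with shift $\zeta$} is
\[
\mathcal A+\zeta I=\mathcal A_L\mathcal A_U\quad\longmapsto\quad \mathcal A_U\mathcal A_L-\zeta I,
\]
with $\mathcal A_L$ lower and $\mathcal A_U$ upper bidiagonal. It replaces $\psi$ by a multiple of $(x-\zeta)\psi$, and its inverse is a UL transformation; see \cite{AD} for $\zeta=0$ and \cite{Zh} in general. We use two kinds of steps. One is a single transformation with $\zeta\le\min\operatorname{supp}\psi$. The other is a pair of transformations with nonreal shifts $\zeta,\bar\zeta$. In both cases the factorizations exist and the result is a positive measure on $[0,\infty)$, so it belongs again to a birth--death process. Two processes, or their spectral measures, are \emph{Darboux equivalent} if finitely many such steps applied to each lead to proportional measures. One then passes from one to the other by LU steps followed by UL steps.

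\begin{lemma}\label{lemD}
Let the supports of the spectral measures $\psi,\tilde\psi$ be sequences tending to infinity. They are Darboux equivalent if and only if there is a nonzero rational function $r$ with $\tilde\psi(\{x\})=r(x)\psi(\{x\})$ for all large $x$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, $r$ is positive at arbitrarily large real points. So $r=p/\tilde p$ with real polynomials $p,\tilde p$ that are positive on a half-line $[X,\infty)$ on which the relation holds. Let $s$ be the monic polynomial whose zeros are the atoms of $\psi+\tilde\psi$ below $X$. Then $sp\,\psi=s\tilde p\,\tilde\psi$. Starting from $\psi$, use the real zeros of $sp$ as shifts in increasing order. When a shift is used, all atoms below it have already been removed. Then use the nonreal zeros in pairs, and do the same for $\tilde\psi$.
\end{proof}

We now fix some language for asymptotic expansions. A quantity is \emph{negligible} if it is $O(e^{-c|x|})$. A \emph{Gevrey series} is a formal Laurent series $\hat F=\sum_{j\ge j_0}F_jx^{-j}$ with $|F_j|\le(Cj)^j$ for $j\ge1$. We put
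\[
[\hat F](x)=\sum_{j\le\varepsilon|x|}F_jx^{-j}
\]
with $\varepsilon>0$ small. Another small $\varepsilon$ changes $[\hat F]$ negligibly, so locally we may fix the order of truncation and treat $[\hat F]$ as holomorphic. We write $F\approx\hat F$ on a set, and say that $F$ has a Gevrey expansion there, if $F-[\hat F]$ is negligible on that set.

Gevrey expansions can be added, multiplied, inverted when nonzero, substituted in convergent power series, and integrated over a parameter in which they are uniform. This is standard \cite{Ba}. With our definition it follows from Cauchy's inequalities, since the $n$th partial sum of a Gevrey series $O(1/x)$ is small on $|x|\ge Cn$.

We use two classical facts \cite{Le}.
\begin{enumerate}[leftmargin=0.45in]
\item[(U)] A function that is holomorphic and polynomially bounded on a closed half-plane, and negligible on one half of its boundary line, vanishes identically.
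\item[(PL)] A holomorphic function of finite order on a horizontal half-strip inherits from the two boundary half-lines any bound $O(x^m)$, and any common asymptotic form $\sim Kx^m$.
\end{enumerate}
By (U), if $F\not\equiv0$ is holomorphic and $F\approx\hat F$ on $\{|\im x|\ge C\}$, then $\hat F\ne0$. Consequently $F\sim Kx^m$ with the same $K\ne0$ and $m\in\mathbb Z$ on both half-planes.

\begin{lemma}\label{lemfill}
Let $E$ be entire with $|E(x)|\le\exp(C\xx^2)$. Suppose that $E=A_+e^{i\pi x}+A_-e^{-i\pi x}$ with $A_\pm\approx\hat A_\pm$ on $\Pi_0=\{|\im x|\ge C\xx^{1/2}\}$. Then, for all large $x\in\mathbb C$,
\[
E=[\hat A_+]e^{i\pi x}+[\hat A_-]e^{-i\pi x}+O\big(e^{\pi|\im x|-c|x|}\big).
\]
\end{lemma}

\begin{proof}
Let $\xi\notin\Pi_0$ with $t=|\xi|$ large. Consider the rectangle $|\re(x-\xi)|\le t/2$, $|\im x|\le2C\sqrt t$, whose horizontal sides lie in $\Pi_0$. Truncate both series at order $\varepsilon t$. The error is holomorphic in the rectangle. It is $O(e^{-ct})$ on the horizontal sides and $\exp O(t^2)$ on the vertical sides. The latter have harmonic measure $O(e^{-c\sqrt t})$ at $\xi$, so the two-constants theorem gives the claim.
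\end{proof}

\begin{lemma}\label{lemquot}
Let $F,\tilde F$ be entire of order at most one. Suppose that, with finitely many exceptions, their zeros are sequences $\xi_k$ and $\tilde\xi_k$, $k\ge1$, both of the form $k+a+O(1/k)$. Then
\begin{equation}\label{quot}
\frac{\tilde F(x)}{F(x)}=e^{\theta x}R(x),\qquad R(x)=r(x)\prod_k\frac{\tilde\xi_k-x}{\xi_k-x},
\end{equation}
with $r$ rational. At distance at least $1$ from $a+[0,\infty)$ we have $R\sim Kx^m$, $K\neq0$. If $\tilde\xi_k-\xi_k=O(e^{-ck})$, then $R$ has a Gevrey expansion there.
\end{lemma}

\begin{proof}
Formula \eqref{quot} follows from Hadamard's theorem. The logarithm of the product is $\sum_k\int_{\xi_k}^{\tilde\xi_k}dt/(t-x)$, which is $O(|x|^{-1}\log|x|)$ in that region. For the last statement, expand $1/(t-x)$ in a finite geometric series and use $\sum_kk^ne^{-ck}\le(Cn)^n$.
\end{proof}

The lemma also applies to finite unions of such sequences, and after the reflection $x\mapsto-x$.

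\section{The Hill determinant and its curve}\label{sec3}

We rescale time so that $h=1$, and put $\rho=\max\{\lambda,\mu\}$ and $\sigma=\rho-1$. For large $n$ we have $b_n=b(n)$ and $u_n=u(n)$, where $b$ and $u\not\equiv0$ are real rational functions with
\[
b(\nu)=(\rho+\sigma)\nu+b^{(0)}+O(1/\nu),\qquad u(\nu)=\rho\sigma\nu^2+u^{(1)}\nu+O(1).
\]
Set $\eta=b^{(0)}-\sigma-u^{(1)}/\rho$. We call the poles of $b$ and $u$ and the zeros of $u$ \emph{singular points}. Fix an even integer $L$ such that all singular points have modulus less than $L-3$, and $b_n=b(n)$, $u_n=u(n)$ for $n\ge L-3$. Fix a strip $S=\{t_0\le\re\nu\le t_0+1\}$, $-1<t_0<0$, whose boundary contains no integer translate of a singular point. Let $S_0=S\cap\{|\im\nu|\le L\}$.

\begin{lemma}\label{lemmin}
There is a function $D^+(\nu)=D^+(\nu,x)$, entire in $x$, meromorphic in $\nu$ and holomorphic for $\re\nu>L-3$, such that
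\begin{equation}\label{rec}
D^+(\nu)=(b(\nu)-x)D^+(\nu+1)-u(\nu+1)D^+(\nu+2)
\end{equation}
and, for a constant $C_0$,
\begin{equation}\label{Dasym}
D^+(\nu,x)=\frac{\rho^{-\nu}}{\Gamma(\nu-x+\eta)}\exp O\Big(\frac{\xx^2}{d(\nu)}\Big)
\qquad\text{if } d(\nu):=\inf_{j\in\mathbb N_0}|\nu+j|\ge C_0\xx .
\end{equation}
\end{lemma}

\begin{proof}
The ratio $\varpi(\nu)=D^+(\nu)/D^+(\nu+1)$ has to satisfy
\begin{equation}\label{ricc}
\varpi(\nu)=\phi_\nu(\varpi(\nu+1)),\qquad\phi_\nu(y)=b(\nu)-x-u(\nu+1)/y .
\end{equation}
Let $\varpi_0(\nu)=\rho(\nu-x+\eta)$ and $d(\nu)\ge C_0\xx$. The choice of $\eta$ gives $\phi_\nu(\varpi_0(\nu+1))=\varpi_0(\nu)+O(\xx^2/|\nu|)$. When $y/\nu$ is close to $\rho$, the number $|\phi_\nu'(y)|$ is close to $\sigma/\rho<1$. Let $B_\nu$ be the disc with center $\varpi_0(\nu)$ and radius $C_1\xx^2/|\nu|$. If first $C_1$ and then $C_0$ is taken large, $\phi_\nu$ is a uniform contraction of $B_{\nu+1}$ into $B_\nu$. So \eqref{ricc} has a unique solution with $\varpi(\nu)\in B_\nu$, and it is holomorphic. Put
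\[
D^+(\nu,x)=\frac{\rho^{-\nu}}{\Gamma(\nu-x+\eta)}\prod_{j\ge0}\frac{\varpi(\nu+j)}{\varpi_0(\nu+j)} .
\]
Since $\sum_j|\nu+j|^{-2}=O(1/d(\nu))$, this satisfies \eqref{Dasym}. Extend it by \eqref{rec}.
\end{proof}

The lemma does not use the sign of $u$. It applies to the pair $-b(-\nu)$, $u(1-\nu)$, for which $\eta$ becomes $-\eta$. Let $D^-(\nu,x)$ be the resulting function evaluated at $(-\nu,-x)$. Define
\[
\vv^+(\nu)=\begin{pmatrix}D^+(\nu)\\u(\nu)D^+(\nu+1)\end{pmatrix},\quad
\vv^-(\nu)=\big(D^-(\nu-1),\,D^-(\nu-2)\big),\quad
T(\nu)=\begin{pmatrix}b(\nu)-x&-1\\u(\nu)&0\end{pmatrix}.
\]
The two recurrences read
\begin{equation}\label{transfer}
\vv^+(\nu)=T(\nu)\vv^+(\nu+1),\qquad \vv^-(\nu+1)=-\vv^-(\nu)T(\nu).
\end{equation}
Since $\det T=u$, the vector $\vv^\pm(\nu)$ is never zero for $\pm\re\nu\ge L-1$. If moreover $|\nu|=O(\xx)$, then $\vv^\pm(\nu)$ is reached from \eqref{Dasym} in $O(\xx)$ steps, so
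\begin{equation}\label{order}
\|\vv^\pm(\nu,x)\|\le\exp(C\xx\log\xx).
\end{equation}
For $\nu\in S$ define $E^\pm(\nu,x)$ and $m^\pm(\nu,x)$ by
\[
\vv^+(\nu+L)=E^+\,(1,m^+)^T,\qquad \vv^-(\nu-L)=E^-\,(1,m^-).
\]

\begin{lemma}\label{lemweyl}
The following statements hold uniformly for $\nu,\nu'\in S_0$.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item Outside a region $\mathcal P=\{\re x\ge-C,\ |\im x|\le C\xx^{1/2}\}$ we have $E^+\ne0$ and $m^+\approx\hat m^+=O(1/x)$. The series $\hat m^+$ is not rational in $x$. The same holds for $E^-$ and $m^-$ outside $-\mathcal P$.
\item $|E^+(\nu,x)/E^+(\nu',x)|\le|x|^C$ for large $x$ with $|\arg(-x)|\le\pi/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $J$ be the complex symmetric tridiagonal matrix with diagonal entries $b(\nu+L+j)$, $j\ge0$, and off-diagonal entries $s_j=\sqrt{u(\nu+L+j)}=\sqrt{\rho\sigma}\,j+O(\sqrt j)$, $j\ge1$. Let $y$ be a geometrically decaying unit vector and $t=\sum(j+1)|y_j|^2$. Because $\rho+\sigma>2\sqrt{\rho\sigma}$, the number $\langle Jy,y\rangle$ is within $O(\sqrt t)$ of the interval $[ct,Ct]$. Hence $\|(J-x)y\|\ge\|y\|$ for $x$ outside a suitable region $\mathcal P$.

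The nonzero vector $y_j=(-1)^js_1\cdots s_jD^+(\nu+L+j+1)$ decays geometrically and satisfies $(J-x)y=E^+e_0$. So $E^+\ne0$ outside $\mathcal P$. Moreover,
\[
(J-x)\Big(\frac{y}{E^+}+\sum_{j<n}\frac{J^je_0}{x^{j+1}}\Big)=\frac{J^ne_0}{x^n},\qquad\|J^ne_0\|\le(Cn)^n .
\]
This gives the Gevrey expansion of $m^+=u(\nu+L)y_0/E^+$. The Hankel determinants of the numbers $(J^j)_{00}$ are products of the $s_j^2$, so none vanishes. By Kronecker's criterion the series is not rational. The statements for $E^-$ and $m^-$ follow by reflection.

(b) Let $|\arg\nu|\le\pi/8$ and $\re\nu\ge L$. Then $|b(\nu)-x|\ge(\rho+\sigma)|\nu|+|x|/\sqrt2-C$. Backward induction in \eqref{ricc} gives
\[
\rho|\nu|+|x|/2\le|\varpi(\nu)|\le C(|\nu|+|x|).
\]
So $\partial_\nu\log\varpi=O(1/|\nu|)$ in a smaller sector. Write $D^+(\nu)=D^+(\nu+n)\prod_{j<n}\varpi(\nu+j)$ with $n=\lceil2C_0\xx\rceil$. By \eqref{Dasym} and Cauchy's inequality, $\partial_\nu\log D^+=O(\log|x|)$ on compact subsets of the smaller sector. A fixed integer translation moves $S_0+L$ into that sector, and by (a) it changes $D^+$ by a factor lying between two powers of $|x|$.
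\end{proof}

The \emph{Hill determinant} is $\Delta(\nu,x)=\vv^-(\nu)\vv^+(\nu)$. By \eqref{transfer}, $\Delta(\nu+1,x)=-\Delta(\nu,x)$. By \eqref{Dasym} and the reflection formula for $\Gamma$,
\begin{equation}\label{Dinf}
\Delta(\nu,x)\sim\Big(\frac1\rho-\frac{\sigma}{\rho^2}\Big)\frac{\sin\pi(\nu-x+\eta)}{\pi}=\frac{\sin\pi(\nu-x+\eta)}{\pi\rho^2},\qquad \nu\in S,\ \ \im\nu\to\pm\infty .
\end{equation}
The matrix
\[
M(\nu,x)=T(\nu-L)T(\nu-L+1)\cdots T(\nu+L-1)
\]
is rational in $\nu$, and polynomial in $x$ with leading term $\operatorname{diag}(x^{2L},0)$. Let $a_1,\dots,a_N$ be its poles in $S$, repeated according to their order. Put
\[
w=e^{2\pi i\nu},\qquad q(w)=\prod_{j=1}^N(w-e^{2\pi ia_j}),\qquad\cM=q(w)M,\qquad\Omega=(1,m^-)M(1,m^+)^T .
\]
Then $\cM$ is holomorphic on $S$, and $\cM(\nu,\cdot)\not\equiv0$ for every $\nu\in S$. Also $\Delta=E^+E^-\Omega$. The function
\begin{equation}\label{Hdef}
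H(w,x)=2\pi i\rho^2e^{i\pi(\nu+x-\eta)}q(w)\Delta(\nu,x)
\end{equation}
is therefore holomorphic and $1$-periodic in $\nu$. By \eqref{Dinf} it is a monic polynomial in $w$ of degree $N+1$, with
\begin{equation}\label{H0}
H(0,x)=-q(0)e^{2\pi i(x-\eta)} .
\end{equation}
By \eqref{order}, its coefficients are entire of order at most one. Let $\cC$ be the curve $H(w,x)=0$. For a large constant $C$, which we increase when necessary, put
\[
\Pi=\{|\im x|\ge C\},\qquad\Sigma=\Pi\cup\{\re x\ge C\}.
\]

\begin{proposition}\label{propH}
The following statements hold, uniformly for $\nu\in S_0$.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item For $x\in\Pi$ the roots of $H$ are $w_j=e^{2\pi i\nu_j(x)}$, $0\le j\le N$, where $\nu_0\approx\hat\nu_0=x-\eta+O(1/x)$ and $\nu_j\to a_j$ for $j\ge1$. If $\alpha(\nu,x)$ is a polynomial in $x,m^+,m^-$ with coefficients holomorphic on $S$, then every symmetric polynomial in the values $\alpha(\nu_j(x),x)$, $j\ge1$, has a Gevrey expansion on $\Pi$. In particular $Q(w,x)=\prod_{j\ge1}(w-w_j)\approx\hat Q(w,x)$.
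\item On $\Sigma$ we have $E^-\ne0$ and $m^-\approx\hat m^-$. On $-\Sigma$ we have $E^+\ne0$ and $m^+\approx\hat m^+$.
\item For all large $x\in\mathbb C$,
\begin{align}
H&=\big(w-e^{2\pi i[\hat\nu_0]}\big)[\hat Q]+O\big(e^{-c|x|}(1+|e^{2\pi ix}|)\big)\quad\text{coefficientwise},\label{Hall}\\
E^+E^-&=[\hat A]\sin\pi(\nu-[\hat\nu_0])+O\big(e^{\pi|\im x|-c|x|}\big),\label{Eall}
\end{align}
where $\hat A=(\pi\rho^2)^{-1}x^{-2L}(1+O(1/x))$ is a Gevrey series. Formula \eqref{Eall} also holds for $m^\pm E^+E^-$, with $\hat m^\pm\hat A$ in place of $\hat A$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first work on a region $\Pi_0$ as in Lemma~\ref{lemfill} that avoids $\pm\mathcal P$. Surround the distinct points $a_j$ by small disjoint discs in $S_0$. Outside these discs $\Omega=x^{2L}(1+O(1/x))$. By Rouch\'e's theorem, $q\Omega$ has $N$ zeros $\nu_j(x)$ in the discs, and $\nu_j\to a_j$. They give $N$ roots of $H$. By \eqref{H0}, the last root corresponds to
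\begin{equation}\label{nu0}
\nu_0=x-\eta-\sum_{j\ge1}(\nu_j-a_j)=x-\eta+\frac1{2\pi i}\oint\log(x^{-2L}\Omega)\,d\nu ,
\end{equation}
where the integral runs over the boundaries of the discs. The power sums of the values of $\alpha$ are $(2\pi i)^{-1}\oint\alpha^k\,d_\nu\log(q\Omega)$. With Lemma~\ref{lemweyl}(a), this proves (a) on $\Pi_0$.

From \eqref{Hdef} we obtain
\[
E^+E^-=A\sin\pi(\nu-\nu_0),\qquad A=\frac{e^{i\pi(\nu_0-x+\eta)}}{\pi\rho^2}\,\frac{Q}{q\Omega}.
\]
The function $A$ has an expansion of the stated form outside the discs. It is holomorphic in $\nu$ inside them, so by Cauchy's formula the expansion holds there too. Now apply Lemma~\ref{lemfill} to the coefficients of $e^{-i\pi x}H$, to $E^+E^-$ and to $m^\pm E^+E^-$. This gives (c).

On $\Pi$ the sine in \eqref{Eall} has modulus at least $ce^{\pi|\im x|}$. Hence $E^+E^-\ne0$ and $m^\pm\approx\hat m^\pm$ on $\Pi$. Together with Lemma~\ref{lemweyl}(a) this is (b). The proof of (a) now applies on all of $\Pi$.
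\end{proof}

By \eqref{Eall} and Rouch\'e's theorem, the large zeros of $E^+E^-$ in $x$ are simple. There is one for each integer $k$ of large modulus, and it satisfies
\begin{equation}\label{zeros}
[\hat\nu_0](x)=\nu+k+O(e^{-c|k|}),\qquad\text{so that}\qquad x=\nu+\eta+k+O(1/|k|).
\end{equation}
By (b), those with $k>0$ belong to $E^+$ and those with $k<0$ belong to $E^-$.

\smallskip

We return to the process. Let $T_n$ be the matrix $T$ formed with the actual coefficients $b_n,u_n$, where $u_0:=1$, and put
\begin{equation}\label{Pdef}
(\cD,\cD_1)^T=P(x)\,\vv^+(L,x),\qquad P=T_0T_1\cdots T_{L-1}.
\end{equation}
The determinant of $P$ is a nonzero constant, so $\cD$ and $\cD_1$ have no common zero. The square-summable vector $y$ in the proof of Lemma~\ref{lemweyl}, formed with the actual coefficients, shows that
\begin{equation}\label{stieltjes}
\int\frac{d\psi(t)}{t-x}=\frac{\cD_1(x)}{\cD(x)} .
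\end{equation}
Thus $\psi$ is discrete, and the eigenvalues $x_0<x_1<\cdots$ are the zeros of $\cD$. At $\nu=0$ we have $\cD E^-=(P_{11}+P_{12}m^+)E^+E^-$, and $P_{11}+P_{12}\hat m^+=x^L+\cdots$. So Proposition~\ref{propH}(c) gives an integer $k_0$ with
\begin{equation}\label{quant}
[\hat\nu_0](x_k)=k+k_0+O(e^{-ck}).
\end{equation}
In particular $x_k$ has an asymptotic expansion in powers of $k$, obtained by inverting $\hat\nu_0-k_0$. Eigenvalue asymptotics for Jacobi matrices of this type go back at least to \cite{JN}. What matters to us is that $\hat\nu_0$ is also the expansion of an exact root of $H$.

\begin{lemma}\label{lemirr}
For every $\zeta\neq0$ we have $H(\zeta,\cdot)\not\equiv0$ and $\hat Q(\zeta,\cdot)\ne0$. The polynomial $H$ is irreducible over the field of meromorphic functions of $x$.
\end{lemma}

\begin{proof}
The series $\hat m^-$ is not rational. So, for fixed $\nu\in S_0$ and polynomials $p_1,p_2$ not both zero,
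\begin{equation}\label{nonvan}
p_1(x)+p_2(x)m^-(\nu,x)\ne0\quad\text{for all large }x\in\Sigma,
\end{equation}
and likewise for $m^+$ on $-\Sigma$.

The first two claims are clear if $q(\zeta)\ne0$. Otherwise let $\zeta=e^{2\pi ia_j}$, and write $(\alpha_1,\alpha_2)=(1,m^-)\cM$ at $\nu=a_j$. By \eqref{nonvan}, $\alpha_1$ and $\alpha_2$ are not both identically zero. Suppose that $H(\zeta,\cdot)\equiv0$, that is, $\alpha_1+\alpha_2m^+\equiv0$. Then $\alpha_2\not\equiv0$, and $m^+=-\alpha_1/\alpha_2$ has no large poles in $\Sigma$. But every zero of $E^+$ is a pole of $m^+$, which contradicts \eqref{zeros}. So $H(\zeta,\cdot)\not\equiv0$, and (U) gives $\hat Q(\zeta,\cdot)\ne0$.

Let $H=H_1H_2$ with monic factors. Their coefficients are locally bounded, hence entire. Say that $w_0$ is a root of $H_1$ in the lower half of $\Pi$. By \eqref{Hall}, all roots of $H$ are bounded in the rest of the plane. So the coefficients of $H_2$ are bounded, hence constant. The first claim now forces $H_2=1$.
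\end{proof}

By \eqref{Hall} and this lemma, for each $\nu\in S_0$ the large zeros of $H(e^{2\pi i\nu},\cdot)$ are simple and are also described by \eqref{zeros}.

\subsection{Norming functions on the curve}

For a column $v=(v_1,v_2)^T$ write $v^\perp=(v_2,-v_1)$. Then $(Bv)^\perp B=(\det B)v^\perp$ for every $2\times2$ matrix $B$. Write $u(\nu)=-e^{\ell}\prod_j(\nu-\beta_j)^{n_j}$ with $n_j\in\mathbb Z$, and put
\[
\gamma^+(\nu)=e^{\ell\nu}\prod_j\Gamma(\nu-\beta_j)^{n_j},\qquad\gamma^-(\nu)=\gamma^+(\nu)\prod_j(w-e^{2\pi i\beta_j})^{n_j}.
\]
Both satisfy $\gamma(\nu+1)=-u(\nu)\gamma(\nu)$, and $\gamma^\pm$ has no zeros or poles for $\pm\re\nu\ge L-1$. On $\cC$ we have $q\,\vv^-\vv^+=0$. We may therefore define $\kappa^\pm$ on $\cC$ by
\begin{equation}\label{kappa}
\begin{aligned}
q(w)\,\vv^-(\nu)&=\kappa^+\gamma^+(\nu)\,\vv^+(\nu)^\perp,&&\nu\in S+L+\mathbb N_0,\\
q(w)\gamma^-(\nu)\,\vv^+(\nu)^\perp&=\kappa^-\,\vv^-(\nu),&&\nu\in S-L-\mathbb N_0 .
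\end{aligned}
\end{equation}
The left-hand sides are holomorphic because $\cM$ is. By \eqref{transfer}, $\kappa^\pm$ depends only on $(w,x)$. Near each point of $\cC$ it is the restriction of a holomorphic function of two variables. Since $\cC$ contains no line $w=\mathrm{const}$, comparing the two formulas at generic $w$ gives
\[
\kappa^+\kappa^-=\delta(w):=q(w)^2\gamma^-/\gamma^+ .
\]
On $S$ the function $\delta$ has the same divisor as $\det\cM$. So it is a polynomial,
\[
\delta(w)=\prod_{j=1}^d(w-e^{2\pi iz_j}),\qquad z_j\in S_0,\quad d=2N+\deg u ,
\]
and the multiset $\{z_j\}$ is invariant under complex conjugation. For a function $F$ on $\cC$, let $\Nm F(x)$ be the product of its values at the $N+1$ roots of $H(\cdot,x)$.

\begin{proposition}\label{propK}
Write $\kappa=\kappa^+$.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item $\kappa$ is the restriction to $\cC$ of a polynomial in $w$ of degree at most $N$, whose coefficients are entire of order at most one.
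\item $\kappa$ has no zeros with $x\in\Sigma$, and
\[
\Nm\kappa=\frac{e^{\tau x}R(x)}{\prod_{j=1}^d\Gamma(x-\eta+1-z_j)},
\]
where $R\sim Kx^m$ on $\Sigma$ with $K\ne0$. If $N=0$, then $R$ is rational.
\item Let $\alpha$ be the second entry of $(1,m^-)\cM$. At points of $\cC$ with $\nu\in S_0$ and $x\in\Sigma$,
\begin{equation}\label{side}
\kappa\,\gamma^+(\nu+L)\,E^+=-E^-\alpha .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Hermite interpolation of the local holomorphic extensions at the roots of $H$ gives a polynomial with entire coefficients. On $\cC$ we have $|\im\nu|=O(\xx)$, by \eqref{Hall} and \eqref{H0}. Evaluate \eqref{kappa} where $\re\nu$ is about $2C_0\xx$. There $|D^+|$ and $|\gamma^+|$ are at least $\exp(-C\xx\log\xx)$. The left-hand side is at most $\exp(C\xx\log\xx)$, by \eqref{order} and \eqref{transfer}. So $|\kappa|\le\exp(C\xx\log\xx)$, and the same holds for $\kappa^-$. By Lagrange's formula, the product of each coefficient with the discriminant of $H$ has order at most one. The discriminant has order at most one and is not identically zero, by Lemma~\ref{lemirr}. This proves (a).

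(b) A zero of $\kappa$ must have $\nu\equiv z_j$ modulo $\mathbb Z$ for some $j$, and then $\vv^-(z_j-L)\cM(z_j,x)=0$. By \eqref{nonvan} this does not happen for large $x\in\Sigma$. In the same way $\kappa^-$ has no zeros with $x\in-\Sigma$. Now
\[
\Nm\kappa\cdot\Nm\kappa^-=\pm\prod_jH(e^{2\pi iz_j},x).
\]
So the large zeros of $\Nm\kappa$ are the zeros of the right-hand side with negative real part. They are given by \eqref{zeros} with $\nu=z_j$ and $k<0$, and Lemma~\ref{lemquot} applies. If $N=0$ they are exactly the points $z_j+\eta+k$.

(c) This is the second component of the first formula in \eqref{kappa}.
\end{proof}

By \eqref{side}, $\alpha(\nu_j(x),x)\ne0$ for $x\in\Pi$ and $j\ge1$. Proposition~\ref{propH}(a) and (U) then show that
\begin{equation}\label{alphaprod}
\prod_{j\ge1}\alpha(\nu_j(x),x)\quad\text{has a nonzero Gevrey expansion on }\Pi .
\end{equation}

\section{Explicit eigenvalues and the Darboux transformation}\label{sec4}

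We first determine when the expansion of the eigenvalues converges.

\begin{proposition}\label{propconv}
The series $\hat\nu_0$ converges near infinity if and only if $N=0$. In that case $\hat\nu_0=x-\eta$.
\end{proposition}

\begin{proof}
If $N=0$, use \eqref{nu0}. Suppose that $N\ge1$ and that $\hat\nu_0$ converges. By (U), $\nu_0$ equals the sum of the series on $\Pi$. Thus $w_0$ continues as a single-valued root of $H$ to all large $x$. The coefficients of $Q=H/(w-w_0)$ are then holomorphic and bounded near infinity. So $Q\to q$ and $\nu_j\to a_j$ in all directions.

The function $\alpha$ of Proposition~\ref{propK} involves $m^-$ but not $m^+$. Hence the power sums $(2\pi i)^{-1}\oint\alpha^k\,d_\nu\log Q$ have Gevrey expansions on all of $\Sigma$, and \eqref{alphaprod} holds on $\Sigma$. By \eqref{side}, the holomorphic function
\[
\Phi(x)=\prod_{j\ge1}\pi\rho^2x^{2L}\,(E^+E^-)(\nu_j(x),x)
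\]
has no large zeros in $\Sigma$. However, \eqref{Eall} gives $\Phi=\prod_j\sin\pi(a_j-x+\eta)+o(1)$ in every horizontal strip. This contradicts Rouch\'e's theorem.
\end{proof}

We now study the case $N=0$. Translate $x$ by a real constant so that $\eta\in\mathbb Z$. The curve is $w=e^{2\pi ix}$, and we use $x$ as a coordinate on it. We have $d=\deg u\le2$ and
\begin{equation}\label{kappa0}
\kappa(x)=\frac{e^{\tau x}r(x)}{\prod_{j=1}^d\Gamma(x+1-z_j)},
\end{equation}
with $r$ rational. With $P$ as in \eqref{Pdef}, define entire functions by $(\cE_1,-\cE)=\vv^-(L)P^{-1}$. Then
\begin{equation}\label{wron}
\cE_1\cD-\cE\cD_1=\Delta(0,x)=\pm\frac{\sin\pi x}{\pi\rho^2}.
\end{equation}
By \eqref{kappa} there is a constant $K_0\ne0$ such that
\begin{equation}\label{atk}
(\cE,\cE_1)(k)=K_0\,\kappa(k)\,(\cD,\cD_1)(k),\qquad k\in\mathbb Z .
\end{equation}
Also $\cE=E^-(p_1+p_2m^-)$ at $\nu=0$, where $-(p_1,p_2)^T$ is the second column of the polynomial matrix $M(0,x)P^{-1}$. By \eqref{quant}, the large eigenvalues are the numbers $k+\epsilon_k$, where $k$ runs over the large integers and $\epsilon_k=O(e^{-ck})$.

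\begin{lemma}\label{lemzero}
Let $N=0$.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item If $\cE\equiv0$, then for all large $k$ we have $\epsilon_k=0$, and $\psi(\{k\})$ is a rational function of $k$ times either
\begin{equation}\label{weights}
\frac{a^k}{k!}\quad(a>0)\qquad\text{or}\qquad\frac{a^k\,\Gamma(k+\beta)}{k!}\quad(0<a<1,\ \beta>0).
\end{equation}
\item If $\cE\not\equiv0$, then $G=\cD\cE/\sin\pi x$ has a nonzero Gevrey expansion $\hat G$ on $\Pi$. For large $k$ the numbers $\epsilon_k$ are nonzero and of constant sign, and
\begin{equation}\label{eps}
\epsilon_k=\frac{(-1)^{k+1}\,\cE(k)^2}{\pi K_0\,\kappa(k)\,[\hat G](k)}\,\big(1+O(e^{-ck})\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{wron} the zeros of $\cD$ are integers. So $\epsilon_k=0$ and $\cD=e^{\tau_1x}r_1(x)/\Gamma(-x)$ with $r_1$ rational. Since $M(0,x)P^{-1}$ has a zero column, $\delta(1)=0$, and we may take $z_1=0$. By \eqref{stieltjes} and \eqref{kappa0}--\eqref{atk},
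\[
\psi(\{k\})=-\frac{\cD_1(k)}{\cD'(k)}=\frac{\mathrm{const}\cdot(-1)^k}{\kappa(k)\,\cD'(k)^2}=r_2(k)\,a^k\,\frac{\prod_{j=1}^d\Gamma(k+1-z_j)}{k!^2},
\]
with $r_2$ rational. Positivity gives $a>0$. If $d=1$ we obtain the first sequence in \eqref{weights}. If $d=2$, then $z_2$ is real by conjugation symmetry, and we obtain the second with $\beta=1-z_2$. In that case $a<1$ because all moments of $\psi$ are finite.

(b) We have $\cD\cE=(P_{11}+P_{12}m^+)(p_1+p_2m^-)E^+E^-$. Proposition~\ref{propH} gives the expansion of $G$, which is nonzero because $\hat m^-$ is not rational. It also shows that $\cD\cE-[\hat G]\sin\pi x$ is negligible near the positive axis. So between $k$ and $k+\epsilon_k$ we have
\[
(\cD\cE)'=(-1)^k\pi[\hat G](k)\big(1+O(e^{-ck})\big).
\]
Since $(\cD\cE)(k+\epsilon_k)=0$ and $(\cD\cE)(k)=\cE(k)^2/(K_0\kappa(k))$, we get \eqref{eps}. By \eqref{nonvan}, $\epsilon_k\ne0$. Finally, \eqref{wron} gives
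\[
0<\psi(\{k+\epsilon_k\})=\frac{\Delta(0,k+\epsilon_k)}{(\cD\cE)'(k+\epsilon_k)}\sim\pm\frac{\epsilon_k}{\pi\rho^2[\hat G](k)},
\]
with a sign that does not depend on $k$. As $[\hat G](k)\sim Kk^m$, the sign of $\epsilon_k$ is eventually constant.
\end{proof}

We say that a process is \emph{classical} if its spectral measure is Darboux equivalent to a measure with masses \eqref{weights} at the points $\xi+hk$, $k\in\mathbb N_0$, for some $\xi\ge0$. Up to normalization, these are the spectral measures of the $M/M/\infty$ queue and of the ergodic linear birth--death process, with an additional constant killing rate $\xi$. In case (a) of Lemma~\ref{lemzero} the process is classical. This follows from Lemma~\ref{lemD}, because an integer translation of $k$ multiplies \eqref{weights} by a rational function.

\begin{theorem}\label{thmA}
Let a birth--death process satisfy \eqref{stand}, and let $x_0<x_1<\cdots$ be its eigenvalues. The following are equivalent.
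\begin{enumerate}[leftmargin=0.3in]
\item Infinitely many of the points $(k,x_k)$ lie on one algebraic curve.
\item $x_{k+1}-x_k=h$ for all large $k$.
\item The process is classical.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1). Assume (1) and take $h=1$. By \eqref{quant}, $x_k$ has the asymptotic expansion $\hat f(k)$, where $\hat f$ is the compositional inverse of $\hat\nu_0-k_0$. Let $p$ be a nonzero polynomial with $p(k,x_k)=0$ for infinitely many $k$. Then the formal series $p(k,\hat f(k))$ is zero. An algebraic formal series converges, so $\hat f$ and $\hat\nu_0$ converge.

By Proposition~\ref{propconv}, $N=0$ and $\hat f(k)=k+k_0+\eta$. Write $p(k,x)=(x-\hat f(k))^lp_0(k,x)$ with $p_0(k,\hat f(k))\not\equiv0$. Then $p_0(k,x_k)\ne0$ for large $k$, so $x_k=\hat f(k)$ for infinitely many $k$. This excludes case (b) of Lemma~\ref{lemzero}, and case (a) gives (3).
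\end{proof}

\section{Common eigenvalues and the Darboux transformation}\label{sec5}

We now consider two processes that satisfy \eqref{stand} with $h=1$ and have infinitely many common eigenvalues. Objects attached to the second process carry a tilde. We choose the same $L$, $S$, $\Pi$ and $\Sigma$ for both.

\begin{lemma}\label{lemsame}
We have $\tilde\eta-\eta\in\mathbb Z$, $\tilde H=H$ and $\tilde q=q$. There is a constant $\theta$ such that, for $\nu\in S_0$,
\begin{equation}\label{Eratio}
\tilde E^\pm/E^\pm=e^{\pm\theta x}R^\pm(\nu,x),
\end{equation}
where $R^\pm$ has a nonzero Gevrey expansion on $\mp\Sigma$. Locally uniformly in $\nu$ we have $R^\pm\sim K^\pm(\nu)x^{l^\pm}$, with $K^\pm$ continuous and nonzero and $l^\pm$ locally constant.
\end{lemma}

\begin{proof}
The difference of the series $\hat\nu_0$ of the two processes is $\tilde\eta-\eta+O(1/x)$. By \eqref{quant} it is negligibly close to an integer along an unbounded sequence. So it is an integer constant. By (U), $\tilde w_0=w_0$ on $\Pi$. The monic irreducible polynomials $H$ and $\tilde H$ have a common root on an open set, so they are equal. Since $q=\lim Q$, also $\tilde q=q$.

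By \eqref{zeros}, the large zeros of $\tilde E^\pm$ and $E^\pm$ are exponentially close in pairs. Lemma~\ref{lemquot} gives \eqref{Eratio} with exponents $\theta^\pm(\nu)$ in place of $\pm\theta$. Lemma~\ref{lemweyl}(b), applied to both processes, shows that $\theta^+$ does not depend on $\nu$. By \eqref{Eall}, $\tilde E^+\tilde E^-/(E^+E^-)$ tends to a nonzero constant on $\Pi$, so $\theta^-=-\theta^+$.

For $\nu$ in a small disc, choose a large circle in the $x$-plane that passes between the zeros \eqref{zeros}. Put the zeros inside the circle into the rational factor of \eqref{quot}. They are constant in number and depend continuously on $\nu$, while the remaining product tends to $1$ uniformly. This gives the last statement.
\end{proof}

The next proposition is the main step. It says that the curve determines the norming function.

\begin{proposition}\label{propmain}
Unless both processes are classical, there are an integer $m$ and a nonzero rational function $r$ such that
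\begin{equation}\label{star}
e^{2\theta x}\tilde\kappa=w^mr(x)\,\kappa\qquad\text{on }\cC .
\end{equation}
\end{proposition}

\begin{proof}[Proof for $N\ge1$]
Put $F=w^{-m}e^{2\theta x}\tilde\kappa/\kappa$, where $m$ will be chosen shortly. By Proposition~\ref{propK}, formula \eqref{H0} and the Cayley--Hamilton theorem, we can write
\[
F=\sum_{l=0}^Nf_l(x)\,w^l\qquad\text{on }\cC ,
\]
where each $f_l\Nm\kappa$ is entire of order at most one. So the $f_l$ are holomorphic and of finite order on $\Sigma$. We denote this polynomial by $F(w,x)$, and put $F_j=F(w_j,x)$ for $x\in\Pi$.

\smallskip
\emph{Step 1: the values $F_j$.} For $j\ge1$, formulas \eqref{side} and \eqref{Eratio} give
\[
F_j=w^{-m}\,\frac{\gamma^+(\nu+L)}{\tilde\gamma^+(\nu+L)}\,\frac{R^-}{R^+}\,\frac{\tilde\alpha}{\alpha}\,\bigg|_{\nu=\nu_j(x)} .
\]
The values of $\alpha$ and $\tilde\alpha$ are polynomially bounded. By \eqref{alphaprod}, so are their reciprocals. Hence, on $\Pi$,
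\begin{equation}\label{Fside}
|F_j|\le|x|^C\quad(j\ge1),\qquad F_1\cdots F_N\sim K_1x^{m_1},\quad K_1\ne0 .
\end{equation}
Since $F_0=\Nm F/(F_1\cdots F_N)$, Proposition~\ref{propK}(b) and Stirling's formula give
\begin{equation}\label{Fmain}
|F_0|=\big|e^{\tau x}\Gamma(x)^{d-\tilde d}\big|\,|x|^{O(1)},\qquad x\in\Pi,\ \re x\ge C,
\end{equation}
with a new constant $\tau$. Increasing $m$ by one decreases $\tau$ by $2\pi i$. Exchanging the two processes inverts $e^{2\theta x}\tilde\kappa/\kappa$. So we may assume that $0\le\im\tau<2\pi$, and that either $d<\tilde d$, or $d=\tilde d$ and $\re\tau\le0$.

By Lemma~\ref{lemirr} and (U), the discriminant of $Q$ has a nonzero expansion. So the roots $w_1,\dots,w_N$ are at distance at least $|x|^{-C}$ from each other on $\Pi$. Also $|w_0-w_j|\ge c(1+|w_0|)$ there. As $N\ge1$, Lagrange's interpolation formula yields
\begin{equation}\label{lagr}
|f_l(x)|\le|x|^C+\frac{C|F_0|}{1+|w_0|},\qquad x\in\Pi .
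\end{equation}
Let $\Lambda=\Sigma\setminus\Pi$, a half-strip around the positive axis. By \eqref{Fmain}, \eqref{lagr} and (PL), there is a constant $C_2$ with $f_l=O(x^{C_2})$ on $\Lambda$.

\smallskip
\emph{Step 2: $d=\tilde d$ and $\re\tau=0$.} Suppose not. Then $F_0$ decreases faster than any power of $x$ on the two boundary half-lines of $\Lambda$. Fix a large $n$. Let $\nu_0^{[n]}$ and $Q^{[n]}$ be the series $\hat\nu_0$ and $\hat Q$ truncated at order $n$, and let $\omega(x)=\exp(2\pi i\nu_0^{[n]}(x))$. Let $W(x)$ be the product of the values of $F(\cdot,x)$ at the $N$ roots of $Q^{[n]}(\cdot,x)$. It is a polynomial in the coefficients of $F$ and $Q^{[n]}$. On the two half-lines, \eqref{Fside} and the decay of $F_0$ give
\[
F(\omega(x),x)=O(x^{C_2-n}),\qquad W(x)\sim K_1x^{m_1}.
\]
By (PL), both relations hold throughout $\Lambda$.

On $\Lambda$ we have $Q^{[n]}(\omega(x),x)=q(e^{2\pi i(x-\eta)})+o(1)$. By Rouch\'e's theorem this function has a zero near $a_1+\eta+k$ for every large integer $k$. At such a zero, $F(\omega(x),x)$ is one of the factors of $W(x)$, so $W(x)=O(x^{NC_2-n})$. This is a contradiction when $n$ is large.

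\smallskip
\emph{Step 3: $F$ does not depend on $w$.} We now have $|F_0|\le|x|^Ce^{-\im\tau\,\im x}$ in \eqref{Fmain}, while $|w_0|$ is comparable to $e^{-2\pi\im x}$. By \eqref{lagr} and Step 1, all the $f_l$ are polynomially bounded on the half-plane $\re x\ge C$. Let $f_l$ be the last coefficient that is not identically zero, and suppose that $l\ge1$. Then
\[
f_l=w_0^{-l}\Big(F_0-\sum_{j<l}f_jw_0^j\Big).
\]
Since $\im\tau<2\pi$, this is negligible as $\im x\to-\infty$ on the line $\re x=C$. By (U), $f_l\equiv0$, a contradiction. So $F=f_0(x)$, and \eqref{star} holds with the meromorphic function $f_0$ in place of $r$.

\smallskip
\emph{Step 4: $f_0$ is rational.} Let $\xi$ be a zero or a pole of $f_0$. Then $\tilde\kappa$ or $\kappa$ vanishes at every point of $\cC$ over $\xi$. Hence $\xi\notin\Pi$, and all roots of $H(\cdot,\xi)$ lie in the finite zero set $Z$ of $\delta\tilde\delta$. If $\xi$ is large, \eqref{Hall} shows that each root of $[\hat Q](\cdot,\xi)$ is negligibly close to $Z$. So $\prod_{\zeta\in Z}[\hat Q](\zeta,\xi)$ is negligible. By Lemma~\ref{lemirr} this is impossible for large $\xi$.

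Thus $f_0$ has finitely many zeros and poles. It is a quotient of entire functions of order at most one, so $f_0=e^{\tau'x}r(x)$ with $r$ rational. By \eqref{Fside}, $f_0^N\sim K_1x^{m_1}$ on $\Pi$. Hence $\tau'=0$.
\end{proof}

\begin{proof}[Proof for $N=0$]
Translate $x$ so that $\eta,\tilde\eta\in\mathbb Z$. We have $\epsilon_k=\tilde\epsilon_k$ for infinitely many $k$. So the two processes fall under the same case of Lemma~\ref{lemzero}. In case (a) both are classical, so assume case (b). By \eqref{kappa0},
\[
e^{2\theta x}\,\frac{\tilde\kappa}{\kappa}=e^{\tau x}r(x)\,g(x),\qquad g(x)=\frac{\prod_{j\le d}\Gamma(x+1-z_j)}{\prod_{j\le\tilde d}\Gamma(x+1-\tilde z_j)},
\]
with a new constant $\tau$ and a new rational function $r$. By \eqref{Eratio}, $e^{\theta x}\tilde\cE/\cE$ has a nonzero Gevrey expansion on $\Sigma$. Hence \eqref{eps} gives
\begin{equation}\label{epsratio}
\epsilon_k/\tilde\epsilon_k=e^{\tau k}g(k)\,[\hat B](k)\big(1+O(e^{-ck})\big),
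\end{equation}
where $\hat B\ne0$ is the Gevrey expansion on $\Pi$ of the holomorphic function
\[
B=\frac{\tilde K_0}{K_0}\,r\,\frac{\tilde G}{G}\Big(\frac{\cE}{e^{\theta x}\tilde\cE}\Big)^2 .
\]
The left-hand side of \eqref{epsratio} equals $1$ infinitely often, so $d=\tilde d$ and $\re\tau=0$. It also has constant sign, so $e^\tau=1$. Thus $e^{\tau x}=w^m$ on $\cC$ for an integer $m$. It remains to prove that $g=1$.

Let $s=\sum_j(\tilde z_j-z_j)$, a real number. By Stirling's series, $x^{-s}g$ has a Gevrey expansion $\hat g$ on $\re x\ge C$. By \eqref{epsratio}, $k^s[\hat g\hat B](k)-1$ is negligible along an infinite sequence. Therefore $s$ is an integer and $x^s\hat g\hat B=1$. The function $gB-1$ is then polynomially bounded on $\im x\ge C$ and negligible on the right half of the boundary line. By (U), $gB\equiv1$ on this half-plane.

Now let $\re x\to-\infty$ on the line $\im x=C$. There $1/B\sim Kx^l$, while the reflection formula gives
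\[
g(x)\sim(-x)^s\prod_j\frac{\sin\pi(x-\tilde z_j)}{\sin\pi(x-z_j)} .
\]
So the periodic product is constant. Hence the multisets $\{z_j\}$ and $\{\tilde z_j\}$ coincide, and $g=1$.
\end{proof}

\begin{theorem}\label{thmB}
Let two birth--death processes satisfy \eqref{stand} with the same constant $h$. If they have infinitely many common eigenvalues, then they are Darboux equivalent or both are classical.

In particular, let one process satisfy \eqref{stand} and have eigenvalues that are not eventually equally spaced. Then any other process satisfying \eqref{stand} has the same eigenvalues, up to finitely many, if and only if the two are Darboux equivalent.
\end{theorem}

\begin{proof}
Take $h=1$. By Proposition~\ref{propmain} we may assume \eqref{star}. We work at $\nu=0$, that is, $w=1$. Put
\[
\vv=\vv^+(L,x),\qquad\zz=\vv^-(-L,x)\,\cM(0,x),\qquad\gamma=\gamma^+(L),
\]
and define $\tilde\vv,\tilde\zz,\tilde\gamma$ in the same way. Let $\tilde\zz^\flat$ be the column with $(\tilde\zz^\flat)^\perp=\tilde\zz$. Consider the $2\times2$ matrix
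\[
Y(x)=\frac{e^{-\theta x}r(x)\,\tilde\gamma\;\tilde\vv\,\zz-e^{\theta x}\gamma\;\tilde\zz^\flat\,\vv^\perp}{\zz\,\vv}.
\]
The denominator is $H(1,x)$ times an exponential, so its large zeros are simple. At these zeros \eqref{kappa} gives $\zz=\kappa\gamma\vv^\perp$ and $\tilde\zz^\flat=\tilde\kappa\tilde\gamma\tilde\vv$. The numerator is then
\[
\gamma\tilde\gamma\,e^{-\theta x}\big(r\kappa-e^{2\theta x}\tilde\kappa\big)\,\tilde\vv\,\vv^\perp,
\]
which vanishes by \eqref{star}. So $Y$ has finitely many poles, and it has finite order.

On $\Pi$ we have $\zz\vv=E^+E^-(1,m^-)\cM(1,m^+)^T$. The factor after $E^+E^-$ has a nonzero Gevrey expansion, by Lemma~\ref{lemirr} and (U). Hence the two terms of $Y$ are polynomially bounded multiples of $e^{-\theta x}\tilde E^+/E^+$ and of $e^{\theta x}\tilde E^-/E^-$. By \eqref{Eratio}, $Y$ is polynomially bounded on $\Pi$. By (PL) and Liouville's theorem, $Y$ is rational.

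Since $\vv^\perp\vv=0$, we have $Y\vv=e^{-\theta x}r\tilde\gamma\,\tilde\vv$. With \eqref{Pdef}, this gives rational functions $r_{ij}$ such that
\[
\tilde\cD=e^{\theta x}(r_{11}\cD+r_{12}\cD_1),\qquad\tilde\cD_1=e^{\theta x}(r_{21}\cD+r_{22}\cD_1).
\]
At each of the infinitely many common zeros of $\cD$ and $\tilde\cD$ we have $\cD_1\ne0$. So $r_{12}\equiv0$, and
\[
\frac{\tilde\cD_1}{\tilde\cD}=\frac{r_{22}}{r_{11}}\,\frac{\cD_1}{\cD}+\frac{r_{21}}{r_{11}} .
\]
Take residues and use \eqref{stieltjes}. We find $\tilde\psi(\{x\})=(r_{22}/r_{11})(x)\,\psi(\{x\})$ for all large $x$. The factor is not identically zero, because $\tilde\psi$ has unbounded support. By Lemma~\ref{lemD} the processes are Darboux equivalent.

For the second statement, \eqref{quant} gives $x_k\sim hk$. So two spectra that agree up to finitely many points have the same $h$, and the first statement applies. The converse is clear.
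\end{proof}

\section{The $M/M/\infty$ queue}\label{sec6}

Let $\lambda_n=a>0$ and $\mu_n=n$. Then $b(\nu)=\nu+a$ and $u(\nu)=a\nu$, so $N=0$, $\eta=0$ and $\delta(w)=w-1$. The spectral measure is the Poisson distribution with mean $a$. All these queues have the eigenvalues $0,1,2,\dots$, and by Lemma~\ref{lemD} no two of them are Darboux equivalent. The classical exception in Theorem~\ref{thmB} is therefore necessary.

\smallskip

Now add a second stream of customers who are discouraged by the length of the queue:
\[
\lambda_n=a+\frac{\beta}{n+1},\qquad\mu_n=n,\qquad\beta>0 .
\]
Here $b(\nu)=\nu+a+\beta/(\nu+1)$, $u(\nu)=a\nu+\beta$ and $\eta=0$. Exactly one factor of $M$ has a pole in $S$, a simple one at $\nu=0$. We have
\[
x^{-2L}\Omega=1-\frac1x\sum_{j=-L}^{L-1}b(\nu+j)+O(x^{-2}),
\]
so the pole does not cancel and $N=1$. Formula \eqref{nu0} gives $\hat\nu_0=x-\beta/x+O(x^{-2})$. The large eigenvalues are thus $k+\beta/k+O(k^{-2})$, where $k$ runs over the large integers.

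By Proposition~\ref{propconv} this expansion diverges, and by Theorem~\ref{thmA} the eigenvalues are not given by any algebraic formula. By Theorem~\ref{thmB}, every process satisfying \eqref{stand} with $h=1$ that shares infinitely many of them is Darboux equivalent to this queue. One such process is the dual process, with birth rates $\mu_{n+1}$ and death rates $\lambda_n$, which is an LU transform in the sense of \cite{AD}. So the exceptional behavior of the $M/M/\infty$ queue disappears for every $\beta>0$.

\begin{remark}\label{remquad}
The growth restriction in \eqref{stand} cannot be dropped. Let $0<\mathsf k<1$ be an elliptic modulus, with complete integral $\mathsf K$ and nome $\mathsf q$. Consider the Stieltjes--Carlitz rates
\[
\lambda_n=(\pi/\mathsf K)^2\,\mathsf k^2(2n+1)^2,\qquad\mu_n=(\pi/\mathsf K)^2\,4n^2 .
\]
Their spectral measure is supported on the squares $j^2$, $j\ge0$, with masses proportional to $\mathsf q^j/(1+\mathsf q^{2j})$ for $j\ge1$; see \cite[Chapter~VI]{Ch}. These processes are isospectral and have explicit eigenvalues that are not equally spaced. By Lemma~\ref{lemD}, no two of them are Darboux equivalent.
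\end{remark}

\section{Concluding remarks}\label{sec7}

For rational rates of at most linear growth with $h>0$, Darboux transformations account for every coincidence of spectra outside the classical case. They also produce, from the $M/M/\infty$ queue and the linear process, every process whose eigenvalues are algebraic in the index. The proofs use the rates only through $b_n$ and $u_n$. So they apply as well to nonnegative Jacobi matrices with eventually rational $b_n$ and $u_n$ of the form considered in Section~\ref{sec3}.

Several questions remain. A Darboux transform of a process with rational rates need not have rational rates, and we have not listed the factors $r$ in Lemma~\ref{lemD} for which it does. We have not decided whether complex shifts can always be avoided in Theorem~\ref{thmB}. The critical case $\lambda=\mu$ is not covered; there the linear process has continuous spectrum, so other spectral data would be needed. Finally, for quadratic rates it would be interesting to know whether the Stieltjes--Carlitz families of Remark~\ref{remquad} and their relatives are the only exceptions.

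\end{document}
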